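\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Cau}{\mathsf{C}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{BrowNNe Has a Gradient:\\ A Chain Rule for Nowhere Differentiable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nagaraj and Hickok proposed deep networks whose activation functions contain Brownian sample paths, trained by backpropagation with a nonlocal derivative. Such a network is nowhere differentiable and the nonlocal derivative has no pointwise chain rule, so it has not been known whether the algorithm follows the gradient of anything. We answer this question for finite networks of any depth. First, averaging over the data removes the roughness. With $L$ hidden layers and data of Fourier dimension $\nu$, the population risk is almost surely of class $C^s$, at weights in general position, for every $s<\nu/2+2^{-L}$. This exponent is optimal for $L\ge2$. Second, if $\nu>2-2^{1-L}$, and hence at every depth when $\nu\ge2$, nonlocal backpropagation converges almost surely and locally uniformly in the weights as the interaction kernel shrinks. The limit is the true gradient when the kernel has equal mass on both sides of the origin. For every other kernel, including the one-sided kernel originally proposed, the limit for the square loss is not a gradient. Finally, nonlocal gradient steps computed from a finite sample decrease the population risk until its gradient is small.
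\end{abstract}

\section{Introduction}\label{sec:intro}
Backpropagation is justified by the chain rule. When the activation function has kinks, the justification takes some work but survives. When the activation function has no derivative anywhere, there is no gradient for a single example, and it is not clear what a training algorithm should approximate.

\citet{nh} proposed networks of this last kind, which they call BrowNNe. A neuron applies $\phi=\mathrm{ReLU}+\alpha W$, where $W$ is a Brownian sample path. In the backward pass the missing derivative is replaced by a nonlocal directional derivative (NDD),
\begin{equation}\label{eq:ndd}
D_h\phi(z)=\int\frac{\phi(z+ht)-\phi(z)}{ht}\,\rho(t)\,dt ,
\end{equation}
where $\rho$ is a probability density and $h$ is a small horizon. They show that the NDD of a Brownian path exists and has variance of order $1/h$, and they report improved accuracy on small training sets.

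Their theory does not reach their algorithm, however. Their convergence guarantee assumes a smooth objective, and they observe that the NDD need not obey the chain rule. A backward pass through $L$ Brownian layers multiplies $L$ factors of size $h^{-1/2}$. Two questions are left open: i) does the risk of a Brownian network have a gradient, and ii) does nonlocal backpropagation compute it?

\subsection{Nonsmooth automatic differentiation and surrogate gradients}
The correctness of automatic differentiation has been established for piecewise analytic programs \citep{lee}, for ReLU networks \citep{berner}, and for compositions of path differentiable Lipschitz maps \citep{bp}. \citet{blp} extend the last theory to population risks. In all of these works the activation is differentiable almost everywhere.

For threshold activations one uses a surrogate derivative. \citet{yin} show, in a two-layer model with Gaussian data, that suitable surrogates give descent directions. \citet{eilers} study surrogate gradients at infinite width through smooth approximations of the activation. Also at infinite width, \citet{hs} show that the regularity of a random network with a discontinuous activation deteriorates with each layer. These results do not identify the output of backpropagation with a true gradient.

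\subsubsection{Stochastic calculus and regularization by noise}
For one Brownian path inside a smooth function, the limit $h\to0$ is classical. Forward, backward and symmetric difference quotients give the It\^o, backward It\^o and Stratonovich integrals \citep{rv}. Time reversal allows a less regular outer function \citep{fps}, and we borrow that device. A deep network instead composes many rough functions, as in the iterated Brownian motion of \citet{burdzy}. \citet{kl} give a Stratonovich formula for smooth functions of a twofold composition. From the third layer on, the H\"older exponent is below $1/6$, where the symmetric change of variable formula fails even for smooth functions of fractional Brownian motion \citep{gnrv}.

Our proofs rest on the fact that rough paths smooth the measures they transport. \citet{kahane} showed that a Brownian image can have Fourier dimension twice the dimension of the original set. Related estimates underlie regularization by noise for differential equations \citep{davie,fgp,cg}, and our use of It\^o's formula for a single neuron comes from that literature. What we add is an estimate that can be iterated through layers of any width, and that still holds when the measure is weighted by diverging nonlocal derivatives.

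\subsection{Resume of Contributions and Paper Organization}
Section \ref{sec:setting} fixes the model. Each neuron has its own Brownian path, drawn once and kept fixed. The network is finite, and the weights need not be near an initialization. Section \ref{sec:freq} shows that a Brownian layer acts on Fourier transforms like a random walk that squares the frequency.

Section \ref{sec:main} contains the main results. Theorem \ref{thm:smooth} shows that the risk has almost $\nu/2+2^{-L}$ derivatives, where $\nu$ measures the dimension of the data. Theorem \ref{thm:chain} is the chain rule: whenever this number exceeds one, nonlocal backpropagation with a balanced kernel converges to the gradient of the risk. Both statements hold at all weights in general position simultaneously, so they apply to weights that depend on the paths through training. Theorem \ref{thm:sharp} shows that the exponent and the dimension threshold cannot be improved. Section \ref{sec:gd} treats training on a finite sample. Proofs are in Appendix \ref{sec:proofs}.

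\section{Nonlocal Setting}\label{sec:setting}
\subsection{Notation and Review}
We write $\jb{\xi}=1+|\xi|$, and $\widehat\lambda(\omega)=\int e^{\im\omega\cdot z}\lambda(dz)$ for a finite complex measure $\lambda$. The norm $\|\cdot\|_p$ is the $L^p$ norm over the Brownian paths, with $2\le p<\infty$. The space $C^s$ is the local H\"older space of order $s$. The Cauchy law of scale $\Lambda$ is
\[
\Cau_\Lambda(d\omega)=\frac{\Lambda\,d\omega}{\pi(\Lambda^2+\omega^2)} .
\]

\subsubsection{Networks}
Let $\sigma$ be a Lipschitz function whose derivative has bounded variation, such as ReLU, and let $\alpha>0$. Put $\phi^l_j=\sigma+\alpha W^l_j$, where the $W^l_j$ are independent two-sided standard Brownian motions. The network with input $a^0=x\in\R^d$ and hidden widths $m_1,\dots,m_L$ is
\[
z^l=A^la^{l-1}+b^l\quad(1\le l\le L+1),\qquad a^l_j=\phi^l_j(z^l_j)\quad(1\le l\le L).
\]
Its output is $f_\theta(x)=z^{L+1}$, where $\theta$ collects all weights and biases.

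A neuron whose incoming weights vanish does not see the data, and the risk can then be as rough as $W$ in its bias. Some nondegeneracy is therefore needed.

\begin{definition}
Let $d\ge k\ge1$ and $m_l\ge2k-1$ for $1\le l\le L$. The set $\Theta_k$ of parameters in \emph{general position} consists of those $\theta$ for which any $k$ rows of $A^1$ are linearly independent and, for $2\le l\le L$, any $k$ rows of $A^l$ are linearly independent even after any $k-1$ columns are deleted.
\end{definition}
The set $\Theta_k$ is open, has full measure, and places no restriction on the biases. The conditions on $d$ and $m_l$ are understood whenever $\Theta_k$ appears. The chain rule will use only $\Theta_2$, and so only $d\ge2$ and widths at least three.

\subsubsection{Data and Losses}
Let $(X,Y)$ be an example, with $X$ bounded. We consider losses given by a finite sum $\ell(u,y)=\sum_rc_r(y)\ell_r(u)$, where $c_r(Y)$ is bounded and $\ell_r$ is smooth with all derivatives of polynomial growth. This includes the square loss $\frac12|u-y|^2$ with bounded labels, and the cross-entropy. The population risk is
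\[
R(\theta)=\E_{X,Y}\,\ell(f_\theta(X),Y).
\]
The paths are not averaged, so $R$ is a random function.

\begin{definition}
The data have \emph{Fourier exponent} $\nu$ if, for every $r$ with $\ell_r$ nonconstant,
\[
\big|\E\,c_r(Y)e^{\im\xi\cdot X}\big|^2\le C\jb{\xi}^{-\nu},\qquad\xi\in\R^d .
\]
\end{definition}
In classification this is a condition on the law of $X$ within each class. In regression it concerns the law of $X$ and its product with $\E[Y\mid X]$. Three examples are:
\begin{itemize}
\item densities of bounded variation, for which $\nu=2$;
\item smooth densities on the sphere $\mathbb S^{d-1}$, for which $\nu=d-1$;
\item smooth densities on $\R^d$, for which every $\nu$ is allowed.
\end{itemize}

\subsubsection{Densities}
The kernel $\rho$ in \eqref{eq:ndd} is a bounded probability density with finite second moment, and $0<h\le1$. Put
\[
\varsigma=\int\operatorname{sign}(t)\rho(t)\,dt,
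\]
and call $\rho$ \emph{balanced} if $\varsigma=0$. The Gaussian kernel is balanced. The kernel used for Brownian neurons by \citet{nh} is $\rho=\mathbb I_{[1,2]}$ with dyadic horizons, and it has $\varsigma=1$.

\subsection{Nonlocal Backpropagation}
Given horizons $\mathbf h=(h_1,\dots,h_L)$, the backward pass on an example $(x,y)$ is
\[
\delta^{L+1}=\nabla_u\ell(f_\theta(x),y),\qquad
\delta^l_j=D_{h_l}\phi^l_j(z^l_j)\,\big((A^{l+1})^T\delta^{l+1}\big)_j .
\]
It returns $\delta^l$ for the bias $b^l$ and $\delta^l(a^{l-1})^T$ for the matrix $A^l$. We denote by $G_{\mathbf h}(\theta)$ the average of this output over $(X,Y)$, and write $G_h$ when all horizons equal $h$.

\citet{nh} keep $\sigma'$ in place of $D_h\sigma$. The proof of Lemma \ref{lem:neuron} covers that choice too, and at each fixed $\theta$ it leads to the same limit. Their experiments sample the marginal laws of $W$ and its NDD without storing paths. We study the sample path model in which their activation is defined.

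\section{Brownian Layers in Frequency Space}\label{sec:freq}
The process $e^{\im\eta W(z)}$ has covariance $e^{-\eta^2|z-z'|/2}$, so its spectrum is a Cauchy law of scale $\eta^2/2$. The next lemma shows that this spectrum controls all moments. It also shows that multiplying by a nonlocal derivative at worst makes the spectrum flat, uniformly in the horizon.

\begin{lemma}\label{lem:neuron}
Let $\phi=\sigma+\alpha W$, $\eta\in\R$, $\Lambda=1+\eta^2$ and $M\ge1$. For every complex measure $\lambda$ on $[-M,M]$,
\[
\Big\|\int e^{\im\eta\phi(z)}\Psi(z)\,\lambda(dz)\Big\|_p^2\le CM\int|\widehat\lambda(\omega)|^2\,S(d\omega)
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $\Psi=1$ and $S=\Cau_\Lambda$;
\item[(b)] $\Psi=D_h\phi$ and $S(d\omega)=d\omega$;
\item[(c)] $\Psi=D_{h'}\phi-D_{h''}\phi$ with $h',h''\le h$, and $S(d\omega)=\min\{1,h(\Lambda+|\omega|)\}\,d\omega$.
\end{itemize}
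Here $C$ depends only on $p,\alpha,\sigma,\rho$. In case (a) with $|\eta|\ge1$, the factor $M$ can be dropped, and the reverse inequality then holds with another constant.
\end{lemma}

Call a random measure \emph{admissible} if it is supported in a centered ball whose radius has all moments. An exponential factorizes over neurons, so the lemma extends to a layer.

\begin{lemma}\label{lem:layer}
Let $\phi(z)=(\phi_i(z_i))_{i\le m}$ be a Brownian layer, and let $\lambda$ be an admissible random measure on $\R^m$ independent of it. Let $\eta\in\R^m$ and $\Lambda_i=1+\eta_i^2$, and let $(\Psi,S)$ be one of the pairs in Lemma \ref{lem:neuron} for neuron $j$. Then
\[
\Big\|\int e^{\im\eta\cdot\phi(z)}\Psi(z_j)\,\lambda(dz)\Big\|_p^2
\le C\int\|\widehat\lambda(\omega)\|_{2p}^2\;S(d\omega_j)\prod_{i\ne j}\Cau_{\Lambda_i}(d\omega_i),
\]
where $C$ depends on $\lambda$ only through the moments of the radius. If $\lambda$ is deterministic, $\Psi=1$ and all $|\eta_i|\ge1$, then the two sides are comparable, with constants independent of $\lambda$ and $\eta$.
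\end{lemma}

This explains the critical dimension. Suppose that a squared Fourier transform decays with exponent $\beta<2$ before a layer. The nonlocal derivative costs one integration over a line, leaving $\beta-1$. The other neurons of the layer square the frequency, which doubles the exponent. A layer therefore acts by
\[
\beta\longmapsto2(\beta-1),
\]
and requires $\beta>1$. The fixed point is $2$, and $L$ steps are possible exactly when $\beta>2-2^{1-L}$.

\section{Smoothness of the Risk and the Nonlocal Chain Rule}\label{sec:main}
\subsection{Smoothness}
\begin{theorem}\label{thm:smooth}
Suppose that the data have Fourier exponent $\nu$, where $0<\nu\le k$. Almost surely,
\[
R\in C^s(\Theta_k)\qquad\text{for every }s<\frac\nu2+2^{-L}.
\]
\end{theorem}
For smooth densities on $\R^d$ and widths at least $2d-1$, the risk thus has more than $d/2$ derivatives at every depth.

The theorem is false for $\alpha=0$. Take a ReLU network with $L=2$, a scalar output and the loss $\ell(u,y)=u$, and make $b^1$ so negative that the first layer vanishes on the data. Then $R=\sum_jA^3_{1j}\max(b^2_j,0)+b^3$ has kinks inside $\Theta_k$. An arbitrarily small Brownian term removes them when the data are smooth and $k\ge2$.

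\subsection{The Chain Rule}
The first step is that the divergences in the backward pass cancel, with no relation required between the horizons of different layers.

\begin{proposition}\label{prop:cauchy}
Suppose that the data have Fourier exponent $\nu>2-2^{1-L}$. There is $c=c(\nu,L)>0$ such that, for every $p$ and every compact $K\subset\Theta_2$,
\[
\|G_{\mathbf h}(\theta)-G_{\mathbf h'}(\theta)\|_p\le C_{p,K}\,h^c
\qquad\text{for all }\theta\in K,\quad\mathbf h,\mathbf h'\in(0,h]^L .
\]
\end{proposition}

We now state the main theorem.

\begin{theorem}\label{thm:chain}
Suppose that the data have Fourier exponent $\nu>2-2^{1-L}$. There is $c>0$ such that the following holds almost surely. The risk is $C^1$ on $\Theta_2$, and there is a continuous vector field $G_0$ on $\Theta_2$ with
\[
\sup_{\theta\in K}|G_h(\theta)-G_0(\theta)|=O(h^c)\qquad(h\to0)
\]
for every compact $K\subset\Theta_2$. Moreover:
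\begin{itemize}
\item[(i)] If $\rho$ is balanced, then $G_0=\nabla R$.
\item[(ii)] For any $\rho$, let $v_j$ be the $j$th column of $A^{L+1}$. The component of $G_0$ for the bias $b^L_j$ is
\[
\frac{\partial R}{\partial b^L_j}-\frac{\varsigma\alpha^2}{2}\,\E_{X,Y}\big[v_j^T\nabla_u^2\ell(f_\theta(X),Y)\,v_j\big].
\]
For the square loss and $\varsigma\ne0$, the field $G_0$ is not a gradient on any nonempty open set.
\end{itemize}
\end{theorem}
In particular, densities of bounded variation in dimension $d\ge2$ give a chain rule at every depth. Part (ii) is an It\^o correction. With the kernel $\mathbb I_{[1,2]}$ and the square loss, each bias in the last hidden layer receives the error $-\alpha^2|v_j|^2/2$ in the limit, so shrinking the horizon does not help. Symmetrizing the kernel removes the error in all layers.

\subsection{Sharpness}
\begin{theorem}\label{thm:sharp}
Let $L\ge2$, let the output be scalar, and let $R(\theta)=\int f_\theta\,d\mu$, where $\mu$ is a compactly supported probability measure carried by a set of Hausdorff dimension at most $\nu$. Fix $\theta$ such that all entries of the matrices $A^l$ are nonzero and rows $2,\dots,m_1$ of $A^1$ span $\R^d$.
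\begin{itemize}
\item If $s>\nu/2+2^{-L}$, then with positive probability $R$ is not $C^s$ on any neighborhood of $\theta$.
\item If $\nu<2-2^{1-L}$, then with positive probability $\partial R/\partial b^1_1$ does not exist at $\theta$.
\end{itemize}
\end{theorem}
For every $0<\nu\le d$ there is a compact set of Hausdorff dimension $\nu$ that carries probability measures of every Fourier exponent below $\nu$ \citep{kahane,mattila}. Hence, for $L\ge2$, neither the exponent in Theorem \ref{thm:smooth} nor the threshold in Theorem \ref{thm:chain} can be improved. This also applies to the square loss, since the risks for the labels $Y\equiv0$ and $Y\equiv1$ differ by $\int f_\theta\,d\mu$ and a constant. For example, uniform data on a circle are too thin for two Brownian layers, while uniform data on $\mathbb S^2$ suffice for any number.

\section{Nonlocal Gradient Descent}\label{sec:gd}
A finite sample has dimension zero, so the empirical risk has no gradient in general. At a suitable horizon, backpropagation on the sample estimates the gradient of the population risk instead. Let $G_{h,n}$ be the average output of nonlocal backpropagation over $n$ independent examples.

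\begin{corollary}\label{cor:gd}
Let $\nu>2-2^{1-L}$, let $\rho$ be balanced, and let $h=n^{-a}$ with $0<a<1/L$. For almost every realization of the paths and every compact $K\subset\Theta_2$, there are $C,c>0$ such that, with probability at least $1-1/n$ over the sample,
\[
\sup_{\theta\in K}|G_{h,n}(\theta)-\nabla R(\theta)|\le Cn^{-c}.
\]
On the same event, for every step size $0<\tau\le c$ and every $\theta\in K$ with $|G_{h,n}(\theta)|\ge\varepsilon:=C(n^{-c}+\tau^c)$,
\[
R\big(\theta-\tau G_{h,n}(\theta)\big)\le R(\theta)-\frac\tau2|G_{h,n}(\theta)|^2 .
\]
\end{corollary}
The event does not depend on how often the sample is reused. As long as the iterates remain in $K$, every step lowers the test risk until $|G_{h,n}|<\varepsilon$. This takes $O(\tau^{-1}\varepsilon^{-2})$ steps, and at that point $|\nabla R|\le2\varepsilon$.

\section{Conclusions}
The population risk of a deep Brownian network has a gradient once the data have Fourier exponent above $2-2^{1-L}$, and nonlocal backpropagation with a balanced kernel converges to it. This supplies the differentiable objective and the small bias that an analysis of BrowNNe by biased gradient descent requires. It also shows that the original kernel should be symmetrized.

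We have not shown that Brownian networks reach a lower test error than ReLU networks, that descent finds a global minimum, or that it stays in a compact subset of $\Theta_2$. Our constants depend on the architecture, and the rate $h^c$ is not optimized. The endpoint $\nu=2-2^{1-L}$ is open. For fractional Brownian activations of Hurst index $H$, the same frequency count suggests the exponent $\nu/2+H^L$, but our proof of Lemma \ref{lem:neuron} uses martingales and does not apply.

\appendix
\section{Proofs}\label{sec:proofs}
By linearity we may take $R(\theta)=\int\ell(f_\theta(x))\,\mu(dx)$, where $\ell$ is smooth with derivatives of polynomial growth and $\mu$ is a compactly supported signed measure with $|\widehat\mu(\xi)|^2\le C\jb{\xi}^{-\nu}$. Parameters range over a fixed compact set $K$. Constants may depend on $K$, $p$ and the model, but not on frequencies, increments or horizons. Moment bounds are proved for all $p$ at once, so the passage from $p$ to $2p$ in Lemma \ref{lem:layer} is harmless. We first record four elementary facts.

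\paragraph{(F1) Supports.} The variable $\sup_z|W(z)|/\jb{z}$ has all moments. Hence so does the supremum of all $|z^l|$ and $|a^l|$ over $\theta\in K$ and $x\in\operatorname{supp}\mu$. All image measures below are therefore admissible.

\paragraph{(F2) Smooth multipliers.} Let $\lambda$ be admissible with $\|\widehat\lambda(\eta)\|_p^2\le C_pB(\eta)$ for all $p$, where $B(\eta+\zeta)\le C\jb{\zeta}^CB(\eta)$. If $g$ is smooth with derivatives of polynomial growth, then $g\lambda$ satisfies the same bound, uniformly over families of $g$ with common growth bounds. In particular $\|\int g\,d\lambda\|_p^2\le CB(0)$.

To see this, cut $g$ off smoothly outside the supporting ball, of radius $M\ge1$. Fourier inversion gives, for every $Q$,
\[
|\widehat{g\lambda}(\eta)|\le C_QM^{C_Q}\int\jb{\zeta}^{-Q}|\widehat\lambda(\eta+\zeta)|\,d\zeta .
\]
Now apply the inequalities of Minkowski and H\"older.

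\paragraph{(F3) Crude continuity.} For each $0<\vartheta<1/2$, almost surely
\[
|\phi(z)-\phi(z')|\le C(1+|z|+|z'|)|z-z'|^\vartheta ,
\]
with a random constant. Thus $|D_h\phi|\le Ch^{\vartheta-1}$ on bounded sets. If $(z,h)$ moves by $\delta$, the numerator in \eqref{eq:ndd} changes by at most
\[
C\jb{t}^2\min(\delta,|t|)^\vartheta\le C\jb{t}^2(\delta|t|)^{\vartheta/2},
\]
which is integrable against $\rho(t)\,dt/|t|$. Consequently $R$ is H\"older continuous on $K$. Likewise, the output of backpropagation on any example is H\"older continuous in $(\theta,h)\in K\times[u/2,u]$, with constant $O(u^{-L-1})$. The exponents are deterministic.

\paragraph{(F4) Nets.} For dyadic $u\to0$, let $Y_u$ be random fields on $K\times[u/2,u]$ with the continuity described in (F3). If $\|Y_u\|_p\le C_pu^a$ at every point, for all $p$, then almost surely $\sup|Y_u|=O(u^{a'})$ for every $a'<a$. Indeed, it suffices to bound $Y_u$ on a net with $O(u^{-B})$ points, for a fixed $B$. The probability that $|Y_u|>u^{a'}$ somewhere on the net is $O(u^{p(a-a')-B})$. For large $p$ this is summable, and the Borel--Cantelli lemma applies.

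\paragraph{Proof of Lemma \ref{lem:neuron}}
\begin{proof}
Put $U(z)=e^{\im\eta\phi(z)}$, $\kappa=\alpha^2\eta^2/2$ and $I=[-M,M]$. The process $U$ is the random constant $e^{\im\eta\alpha W(-M)}$ times a process adapted to the Brownian motion $W(\cdot)-W(-M)$. The constant has modulus one, and we pull it out of every It\^o integral. The Burkholder--Davis--Gundy and Minkowski inequalities give, for adapted $Y$,
\begin{equation}\label{eq:bdg}
\Big\|\int Y\,dW\Big\|_p^2\le C\int\|Y(z)\|_p^2\,dz .
\end{equation}

\textbf{Case (a).} We first show that, for $g\in L^2(I)$,
\begin{equation}\label{eq:osc}
\Big\|\int_IUg\,dz\Big\|_p^2\le CM\Lambda^{-1}\|g\|_{L^2}^2,
\end{equation}
without the factor $M$ if $|\eta|\ge1$. For $|\eta|<1$ this is the Cauchy--Schwarz inequality. Otherwise absorb $e^{\im\eta\sigma}$ into $g$, and put $U_0=e^{\im\eta\alpha W}$ and $u(y)=\int_y^Me^{-\kappa(z-y)}g(z)\,dz$. It\^o's formula for $uU_0$ gives
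\[
\int_IU_0g\,dz=u(-M)U_0(-M)+\im\eta\alpha\int_IuU_0\,dW .
\]
Since $|u(-M)|^2\le\|g\|^2_{L^2}/(2\kappa)$ and $\|u\|_{L^2}\le\|g\|_{L^2}/\kappa$, \eqref{eq:osc} follows from \eqref{eq:bdg}.

For a measure $\lambda$, let $v(y)=\int_{[y,\infty)}e^{-\Lambda(z-y)}\lambda(dz)$ for $y\in\R$. Then $\lambda=\Lambda v\,dy-dv$. Plancherel's theorem and the exponential form of $v$ to the left of $-M$ give
\[
\Lambda\|v\|_{L^2}^2=\frac12\int|\widehat\lambda|^2\,d\Cau_\Lambda,\qquad|v(-M)|^2\le2\Lambda\|v\|^2_{L^2}.
\]
Integrating by parts,
\[
\int U\,d\lambda=U(-M)v(-M)+\int_IUv\,(\Lambda-\kappa+\im\eta\sigma')\,dz+\im\eta\alpha\int_IUv\,dW .
\]
By \eqref{eq:osc} and \eqref{eq:bdg}, each term has squared norm at most $CM\Lambda\|v\|_{L^2}^2$. The factor $M$ is absent if $|\eta|\ge1$.

For the reverse inequality let $|\eta|\ge1$ and $\lambda'=e^{\im\eta\sigma}\lambda$. Then
\[
\Big\|\int U\,d\lambda\Big\|_2^2=\iint e^{-\kappa|z-y|}\,\lambda'(dz)\overline{\lambda'}(dy)=\int|\widehat{\lambda'}|^2\,d\Cau_\kappa .
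\]
This is the squared norm of $\lambda'$ in the dual of $H^1(\R)$, when that space has squared norm $(2\kappa)^{-1}\int(|u'|^2+\kappa^2|u|^2)$. Multiplication by $e^{-\im\eta\sigma}$ is uniformly bounded on this space, because $|\eta\sigma'|\le C\kappa$. Hence the dual norm of $\lambda$ is at most a constant times that of $\lambda'$. Finally, $\Cau_\kappa$ and $\Cau_\Lambda$ are comparable.

\textbf{Cases (b) and (c).} The right side is infinite unless $\lambda=g\,dz$ with $g\in L^2(I)$, so assume this. Define
\[
J_t=\int Ug\,\frac{W(z+t)-W(z)}{t}\,dz .
\]
For $t>0$, the stochastic Fubini theorem gives
\[
J_t=\int\Big(\frac1t\int_0^t(Ug)(y-r)\,dr\Big)dW(y).
\]
Thus $\|J_t\|_p\le C\|g\|_{L^2}$. Let $J_+=\int Ug\,dW$. We have $\|U(y-r)-U(y)\|_p^2\le C\min(1,r\Lambda)$, so \eqref{eq:bdg} and Plancherel's theorem give
\begin{align*}
\|J_t-J_+\|_p^2&\le C\sup_{0<r\le t}\Big(\|g(\cdot-r)-g\|^2_{L^2}+\min(1,r\Lambda)\|g\|^2_{L^2}\Big)\\
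&\le C\int|\widehat\lambda(\omega)|^2\min\{1,|t|(\Lambda+|\omega|)\}\,d\omega .
\end{align*}
For $t<0$, pull out $e^{\im\eta\alpha W(M)}$ instead and use the Brownian motion $W(M-\cdot)-W(M)$. This gives the same bounds with another limit $J_-$.

Now average $J_{ht}$ against $\rho(t)\,dt$. Since $\rho$ has a first moment, the last bound holds, with $h$ in place of $|t|$, for the distance from this average to $J_+\int_{t>0}\rho+J_-\int_{t<0}\rho$. That limit does not depend on $h$, which proves (b) and (c) for the Brownian part of $\Psi$. For the remaining part, $D_h\sigma$ is bounded and $\|D_h\sigma-\sigma'\|_{L^2}^2\le Ch$, because $\sigma'$ has bounded variation. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:layer}}
\begin{proof}
First let $\lambda$ be deterministic and supported in $[-M,M]^m$. The integrand is a product $\prod_iY_i(z_i)$ of independent processes. Let $S_i$ be the measure attached to $Y_i$ by Lemma \ref{lem:neuron}. Condition on $Y_2,\dots,Y_m$, apply that lemma to the first marginal of $\prod_{i\ge2}Y_i\cdot\lambda$, and use Minkowski's inequality in $L^{p/2}$. This gives
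\[
\Big\|\int\prod_iY_i\,d\lambda\Big\|_p^2\le CM\int\Big\|\int e^{\im\omega_1z_1}\prod_{i\ge2}Y_i\,d\lambda\Big\|_p^2\,S_1(d\omega_1).
\]
Repeating for each coordinate gives the bound $CM^m\int|\widehat\lambda|^2\prod_iS_i(d\omega_i)$. For random $\lambda$, apply this conditionally, use Minkowski's inequality again, and note that $\|M^m|\widehat\lambda|^2\|_{p/2}\le\|M^m\|_p\|\widehat\lambda\|_{2p}^2$.

In the last assertion no factor $M$ occurs. The reverse inequality iterates in the same way for $p=2$, where Minkowski's inequality is an equality, and it then holds for all $p\ge2$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:smooth}}
\begin{proof}
By decreasing $\nu$ slightly we may assume $\nu<k$. Let $\lambda_l$ and $\mu_l$ be the images of $\mu$ under $z^l$ and $a^l$. Given $\eta$, let $\E_\eta$ denote expectation over a vector $\omega$ with independent coordinates $\omega_i\sim\Cau_{\Lambda_i}$. Let $T$ be the least power of two with $T\ge\max(1,|\omega|_\infty)$.

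\textbf{Step 1: Cancellation between frequencies is rare.} Suppose that any $k$ of the vectors $r_1,\dots,r_m$ are linearly independent. We claim that, uniformly in $\eta$,
\begin{equation}\label{eq:smallball}
\E_\eta\Big[\Big\langle\sum_i\omega_ir_i\Big\rangle^{-\nu}\,\Big|\,T\Big]\le CT^{-\nu}.
\end{equation}
Assume $T\ge2$, and call $\omega_i$ large if $|\omega_i|>cT$, for a small constant $c\le1/4$. Condition on the values of the other coordinates and, for each large coordinate, on whether its modulus exceeds $T/2$. The large coordinates are then independent, with densities at most $C/T$. This is because a Cauchy density of any scale varies by a factor of at most $c^{-2}$ on $cT\le|\omega_i|\le T$.

If at most $k$ coordinates are large, linear independence gives $|\sum_i\omega_ir_i|\ge c'T$, provided $c$ is small enough. Otherwise, integrating over $k$ of them gives the bound
\[
CT^{-k}\int_{u\in\R^k,\,|u|\le CT}\jb{u}^{-\nu}\,du\le CT^{-\nu}.
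\]

\textbf{Step 2: Fourier decay persists.} Put $B_0(\eta)=\jb{\eta}^{-\nu}$. For $l\ge1$ put $B_l(\eta)=\sum_D\jb{\eta_{-D}}^{-\nu}$, where $D$ runs over sets of $k-1$ coordinates and $\eta_{-D}$ is $\eta$ with those coordinates deleted. We claim that
\begin{equation}\label{eq:decay}
\|\widehat\mu_l(\eta)\|_p^2\le CB_l(\eta).
\end{equation}
This holds for $l=0$. We have $|\widehat\lambda_l(\omega)|=|\widehat\mu_{l-1}((A^l)^T\omega)|$, and by general position each term of $B_{l-1}((A^l)^T\omega)$ has the form treated in Step 1. So Lemma \ref{lem:layer} and induction give $\|\widehat\mu_l(\eta)\|_p^2\le C\E_\eta T^{-\nu}$.

If $\Lambda_*$ is the $k$th largest of the $\Lambda_i$, the event $T\le u$ has probability at most $(u/\Lambda_*)^k$. As $\nu<k$, it follows that $\E_\eta T^{-\nu}\le C\Lambda_*^{-\nu}\le CB_l(\eta)$.

\textbf{Step 3: Differences.} Fix an integer $N\ge\nu/2+1$. Let $\Delta$ be the $N$th order difference, with small increment $t>0$, in one parameter $b^l_j$ or $A^l_{ji}$ with $l\le L$. Put $e(a)=1$ or $e(a)=a_i$, respectively. Then
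\[
\Delta\widehat\lambda_l(\omega)=\int e^{\im\omega\cdot(A^la+b^l)}\big(e^{\im t\omega_je(a)}-1\big)^N\mu_{l-1}(da).
\]
If $t\jb{\omega}\le1$, apply (F2) to the last factor divided by $(t\jb{\omega})^N$. Otherwise bound the $N+1$ terms of the difference separately. By \eqref{eq:decay}, in both cases
\[
\|\Delta\widehat\lambda_l(\omega)\|_p^2\le C\min(1,tT)^{2N}\sum_{q=0}^NB_{l-1}(A_q^T\omega),
\]
where $A_q$ is the value of $A^l$ after $q$ increments. Apply Lemma \ref{lem:layer} to the signed measure $\Delta\lambda_l$, and then \eqref{eq:smallball}:
\[
\|\Delta\widehat\mu_l(\eta)\|_p^2\le C\,\E_\eta\big[\min(1,tT)^{2N}T^{-\nu}\big]\le Ct^\nu\,\E_\eta\min(1,t\jb{\omega})^2 .
\]
The Cauchy tail bound gives, for $0<t\le1$,
\begin{equation}\label{eq:root}
\E_\eta\min(1,t\jb{\omega})^2\le C\min\big(1,t\max_i\Lambda_i\big)\le C\min(1,\sqrt t\,\jb{\eta})^2 .
\end{equation}
The later layers do not involve the parameter being varied, so they simply push $\Delta\mu_l$ forward. Using Lemma \ref{lem:layer} and \eqref{eq:root} in each of them, we obtain
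\[
\|\Delta\widehat\mu_L(\eta)\|_p^2\le Ct^\nu\min\big(1,t^{2^{-(L-l+1)}}\jb{\eta}\big)^2\le Ct^{\nu+2^{1-L}}\jb{\eta}^2 .
\]
By (F2) with $g(a)=\ell(A^{L+1}a+b^{L+1})$,
\[
\|\Delta R(\theta)\|_p\le Ct^{\nu/2+2^{-L}}.
\]
This also holds for parameters of the output layer, in which $R$ is smooth.

\textbf{Step 4: Conclusion.} By (F3) and (F4), almost surely $\sup_K|\Delta R|=O(t^s)$ for every $s<\nu/2+2^{-L}$ and every coordinate direction. A continuous function on an open cube whose $N$th differences in each coordinate direction are uniformly $O(t^s)$, with $s<N$ not an integer, belongs to $C^s$ \citep[Section 18]{bin}. Cover $\Theta_k$ by countably many cubes with closure in $\Theta_k$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:cauchy}}
\begin{proof}
We may assume $2-2^{1-L}<\nu<2$. The components for the output layer do not depend on the horizons. Expand a component for layer $l_0\le L$ as a sum over paths $j_{l_0},\dots,j_L$ through the network, and change one horizon at a time. It is then enough to bound
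\begin{equation}\label{eq:path}
\int g(a^L)\,e(a^{l_0-1})\prod_{l=1}^L\Psi_l(z^l_{j_l})\,\mu(dx).
\end{equation}
Here $g$ is a partial derivative of $a\mapsto\ell(A^{L+1}a+b^{L+1})$, and $e$ is $1$ or a coordinate. For $l<l_0$ we take $\Psi_l=1$ and any $j_l$. For one layer $l_1\ge l_0$ the factor $\Psi_l$ is as in Lemma \ref{lem:neuron}(c), and the remaining factors are as in (b). Since $\Cau_\Lambda\le d\omega$, we may use $S=d\omega$ for $l<l_0$ as well.

Let $\mu_l$ now be the image under $a^l$ of $\mu$ weighted by the factors of \eqref{eq:path} up to layer $l$, excluding $g$. For a vector indexed by layer $l$, a prime denotes deletion of coordinate $j_l$. For $l=0$ nothing is deleted. We propagate bounds of the form
\begin{equation}\label{eq:ind}
\|\widehat\mu_l(\eta)\|_p^2\le C\delta\,\jb{\eta'}^{-\beta}\jb{\eta}^{\gamma}.
\end{equation}
For $l=0$ this holds with $(\beta,\gamma,\delta)=(\nu,0,1)$. By (F2), inserting the factor $e$ preserves \eqref{eq:ind}.

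\textbf{Step 1: One frequency integral.} Write $j=j_l$. Let $r_i$ be the rows of $A^l$, with column $j_{l-1}$ deleted if $l\ge2$, and put $y=\sum_i\omega_ir_i$. We claim that, if $\gamma\ge0$ and $1+\gamma<\beta<2$, then
\begin{equation}\label{eq:step}
\int\jb{y}^{-\beta}\jb{\omega}^\gamma\,d\omega_j\prod_{i\ne j}\Cau_{\Lambda_i}(d\omega_i)\le C\jb{\eta'}^{-2(\beta-1-2\gamma)}.
\end{equation}
Let $P$ be the orthogonal projection onto $r_j^\perp$. Since $r_j\ne0$, we have $\jb{\omega}\le C\jb{y}\jb{\omega'}$. The integral in $\omega_j$ is therefore at most
\[
C\jb{Py}^{-(\beta-1-\gamma)}\jb{\omega'}^\gamma .
\]
Choose $i\ne j$ with the largest $\Lambda_i$, so that $\Lambda_i$ is comparable to $\jb{\eta'}^2$. General position gives $Pr_i\ne0$, and the density of $\omega_i$ is at most $1/\Lambda_i$. As $0<\beta-1<1$,
\[
\E_\eta\jb{Py}^{-(\beta-1)}\le C\Lambda_i^{-(\beta-1)},\qquad\E_\eta\jb{\omega'}^{\beta-1}\le C\Lambda_i^{\beta-1}.
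\]
H\"older's inequality bounds the left side of \eqref{eq:step} by $C\Lambda_i^{-(\beta-1-\gamma)+\gamma}$, as claimed.

\textbf{Step 2: Induction.} By Lemma \ref{lem:layer} and \eqref{eq:step}, a layer $l\ne l_1$ transforms the parameters in \eqref{eq:ind} by
\[
(\beta,\gamma,\delta)\longmapsto\big(2(\beta-1-2\gamma),\,0,\,\delta\big).
\]
In layer $l_1$ use $\min\{1,h(\Lambda_j+|\omega_j|)\}\le h^\epsilon\jb{\eta}^{2\epsilon}\jb{\omega}^\epsilon$, for a small $\epsilon>0$. This gives
\[
(\beta,0,1)\longmapsto\big(2(\beta-1-2\epsilon),\,2\epsilon,\,h^\epsilon\big).
\]
If $\epsilon$ were zero, the exponent after $l$ layers would be $2-2^l(2-\nu)$. This lies in $(1,2)$ for $0\le l\le L-1$, because $\nu>2-2^{1-L}$. Hence, for a small $\epsilon$ depending only on $\nu$ and $L$, the hypothesis of \eqref{eq:step} holds in all $L$ layers. We arrive at \eqref{eq:ind} for $l=L$ with $\delta=h^\epsilon$. By (F2), the $L^p$ norm of \eqref{eq:path} is at most $Ch^{\epsilon/2}$.
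\end{proof}

\paragraph{Proof of Theorem \ref{thm:chain}}
\begin{proof}
Theorem \ref{thm:smooth}, with $k=2$ and exponent $\min(\nu,2)$, shows that $R\in C^s(\Theta_2)$ for some $s>1$.

\textbf{Step 1: Uniform convergence.} Apply (F4) to $Y_u(\theta,h)=G_h(\theta)-G_u(\theta)$, using Proposition \ref{prop:cauchy}. Summing over dyadic $u$ shows that, almost surely, $G_h$ converges uniformly on $K$ at a polynomial rate. The limit $G_0$ is continuous. Exhaust $\Theta_2$ by countably many compact sets. Proposition \ref{prop:cauchy} also shows that $\sup_K\|G_{\mathbf h}-G_0\|_p\to0$ whenever $\max_lh_l\to0$. We may therefore identify $G_0$ using any convenient horizons.

\textbf{Step 2: A single neuron.} Let $g(z,a)$ be smooth with bounded derivatives, and let it vanish for $z$ outside a bounded interval. Evaluating derivatives at $(z,\phi(z))$, we claim that
\begin{equation}\label{eq:strat}
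\Big\|\int\Big(\partial_1g+\partial_2g\,D_h\phi+\frac{\varsigma\alpha^2}{2}\,\partial_2^2g\Big)dz\Big\|_2\le C\sqrt h,
\end{equation}
where $C$ depends on $g$ only through the derivative bounds and the length of the interval. This is a quantitative form of the classical formulas for regularized integrals \citep{rv}.

For $0<|t|\le1$, expand $\int[g(z+t,\phi(z+t))-g(z,\phi(z))]\,dz=0$ by Taylor's formula. Up to an error $O(|t|^{3/2})$ in $L^2$,
\[
0=\int\Big(t\,\partial_1g+\partial_2g\,\big(\phi(z+t)-\phi(z)\big)+\frac{\alpha^2}2\partial_2^2g\,\big(W(z+t)-W(z)\big)^2\Big)dz .
\]
The squared increment can be replaced by $|t|$ with an error of the same order. To see this, discard the range $|z|\le|t|$ and evaluate $\partial_2^2g$ at whichever of $z,z+t$ is nearer to the origin. The terms $\partial_2^2g\cdot[(W(z+t)-W(z))^2-|t|]$ then have norm $O(|t|)$, and they are orthogonal for values of $z$ more than $|t|$ apart.

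Dividing by $t$ gives \eqref{eq:strat} for one difference quotient, with $\operatorname{sign}(t)$ in place of $\varsigma$ and $|t|$ in place of $h$. For $|t|>1$ that bound is immediate. Averaging against the kernel proves \eqref{eq:strat}.

\textbf{Step 3: Preactivations as coordinates.} Let $\chi\in C_c^\infty(\Theta_2)$, and consider the bias $b^{l_0}_j$ with $l_0\le L$. Fix $x$, all matrices, and the biases of the layers below $l_0$. The map
\[
(b^{l_0},\dots,b^{L+1})\longmapsto z=(z^{l_0},\dots,z^{L+1})
\]
translates each block by a continuous function of the preceding blocks, so it preserves Lebesgue measure. We use $z$ as the variable of integration, in the spirit of the Lagrangian derivation of backpropagation \citep{lecun}. Then $b^{l+1}=z^{l+1}-A^{l+1}\phi^l(z^l)$, and the Brownian paths of these layers are no longer composed with one another.

Let $\dot z^{l_0}$ be the $j$th unit vector, and put $\dot z^{l+1}=A^{l+1}\operatorname{diag}(D_{h_l}\phi^l(z^l))\,\dot z^l$. The vector $\dot z^l$ depends only on the variables and paths of the layers below $l$. The output of backpropagation for $b^{l_0}_j$ is $\nabla\ell(z^{L+1})\cdot\dot z^{L+1}$. Define
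\[
I_l=-\int\ell(z^{L+1})\;\dot z^l\cdot\nabla_{b^l}\chi\;dz .
\]
Integrating by parts in $z^{L+1}$ for the second identity, we have
\[
I_{l_0}=-\int\ell\;\partial_{b^{l_0}_j}\chi\,dz,\qquad I_{L+1}=\int\chi\;\nabla\ell\cdot\dot z^{L+1}\,dz .
\]
Moreover,
\[
I_{l+1}-I_l=\sum_i\int\ell\;\dot z^l_i\,\Big[\partial_{b^l_i}\chi-\big((A^{l+1})^T\nabla_{b^{l+1}}\chi\big)_i\,D_{h_l}\phi^l_i(z^l_i)\Big]dz .
\]
Fix all variables except $z^l_i$, and all paths except $W^l_i$. Then $\chi=g(z^l_i,\phi^l_i(z^l_i))$ with $g$ as in Step 2, with uniform constants. The bracket equals $\partial_1g+\partial_2g\,D_{h_l}\phi^l_i$, and the factor $\ell\,\dot z^l_i$ is fixed.

Suppose $\varsigma=0$. The integral of the bracket in $z^l_i$ has $L^2$ norm $O(\sqrt{h_l})$ by \eqref{eq:strat}. On the support of $\chi$, the vector $z$ lies in a ball whose radius has all moments. Also $\|D_h\phi(z)\|_p\le Ch^{-1/2}$ for each $z$. H\"older's inequality therefore gives
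\[
\E|I_{l+1}-I_l|\le C\,h_l^{1/2}\prod_{l'<l}h_{l'}^{-1/2}.
\]
For $h_l=h^{2^l}$ the right side is $O(h)$. Sum over $l$, integrate over $x$ and the remaining parameters, and let $h\to0$. By Step 1, almost surely
\begin{equation}\label{eq:weak}
\int\chi\,G_0\,d\theta=-\int R\,\nabla\chi\,d\theta
\end{equation}
in the component $b^{l_0}_j$.

For a weight $A^{l_0}_{ji}$, the loss at a fixed $x$ is constant along the direction $\partial_{A^{l_0}_{ji}}-a_i^{l_0-1}\partial_{b^{l_0}_j}$. So both sides of the identity at fixed $x$ are multiplied by $a_i^{l_0-1}$, and the same argument applies. In the output layer, backpropagation returns the ordinary derivative. Thus \eqref{eq:weak} holds in all components, almost surely for a countable dense family of $\chi$. Since $G_0$ and $\nabla R$ are continuous, (i) follows.

\textbf{Step 4: Unbalanced kernels.} Take $l_0=L$. Then \eqref{eq:strat} gives
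\[
I_{L+1}-I_L\longrightarrow-\frac{\varsigma\alpha^2}2\int\ell\;(v_j\cdot\nabla_{b^{L+1}})^2\chi\,dz=-\frac{\varsigma\alpha^2}2\int\chi\;v_j^T\nabla^2\ell\,v_j\,dz,
\]
which proves the formula in (ii). For the square loss, $G_0-\nabla R$ has component $-\varsigma\alpha^2|v_j|^2/2$ along $b^L_j$ and zero components along $v_j$. If $\varsigma\ne0$, its distributional curl does not vanish on any nonempty open set.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
Let $\Delta$ be the $N$th order difference in $b^1_1$ with increment $t$, for any fixed $N\ge1$. Let $\lambda^l$ be the result of applying $\Delta$ to the image of $\mu$ under $z^l$. For $l=L$ we keep only the marginal on the first coordinate. Put $t_l=t^{2^{1-l}}$ and
\[
\mathcal E_l=\int|\widehat{\lambda^l}(\omega)|^2\prod_i\Cau_{1/t_l}(d\omega_i).
\]

\textbf{Step 1: The first layer.} We have $|\widehat{\lambda^1}(\omega)|=|e^{\im t\omega_1}-1|^N|\widehat\mu((A^1)^T\omega)|$. The map $\omega\mapsto(\omega_1,(A^1)^T\omega)$ is onto $\R^{1+d}$. So the image of the Cauchy product has density at least $ct^{1+d}$ on the ball of radius $2/t$, and
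\[
\mathcal E_1\ge ct^d\int_{|\xi|\le1/t}|\widehat\mu(\xi)|^2\,d\xi\ge c\,(\mu\otimes\mu)\{|x-x'|\le t\}.
\]
For the second inequality, integrate $\varphi((x-x')/t)$ against $\mu\otimes\mu$, where $\varphi$ is a nonnegative Schwartz function that is at least one on the unit ball and has Fourier transform supported there.

Fix $\nu'>\nu$. The last probability is at least $t^{\nu'}$ along a sequence $t\to0$. Otherwise $\mu$ would have finite energy of some order above $\nu$, contradicting the bound on the dimension \citep[Chapter 2]{mattila}.

\textbf{Step 2: Intermediate layers.} Let $l<L$ and condition on the layers below $l$. Let $\xi$ have the Cauchy product law defining $\mathcal E_{l+1}$, padded with zeros if $l+1=L$, and put $\eta=(A^{l+1})^T\xi$. All weights are nonzero, so there is $c>0$ such that
\[
F=\{\xi:\ c\le t_{l+1}|\eta_i|\le1/c\text{ for all }i\}
\]
has probability at least $1/2$. On $F$, for small $t$, all $|\eta_i|\ge1$ and all $\Lambda_i$ are comparable to $1/t_l$.

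Let $Z$ be the part of the integral $\mathcal E_{l+1}$ over $F$. The last assertion of Lemma \ref{lem:layer}, with $p=2$ and $p=4$, gives $\E Z\ge c\mathcal E_l$ and $\E Z^2\le C\mathcal E_l^2$. By the Paley--Zygmund inequality, $\mathcal E_{l+1}\ge c\mathcal E_l$ with conditional probability at least $c$.

\textbf{Step 3: The last layer.} Condition on everything except $W^L_1$. The measure $\lambda^L$ has total mass zero, so $\Delta R$ is Gaussian with variance
\[
\frac{(\alpha A^{L+1}_{11})^2}{2\pi}\int\frac{|\widehat{\lambda^L}(\omega)|^2}{\omega^2}\,d\omega\ge c\,t_L\mathcal E_L .
\]
Combining the three steps, for every small $t$ in the sequence from Step 1,
\[
\mathbb P\big(|\Delta R(\theta)|\ge c\,t^{\nu'/2+2^{-L}}\big)\ge c .
\]
With probability at least $c$, this event occurs for infinitely many such $t$. If $R$ were $C^s$ near $\theta$, we would have $\Delta R=O(t^s)$ for $N>s$. If the partial derivative existed, we would have $\Delta R=O(t)$ for $N=1$. Taking $\nu'$ close to $\nu$ proves both claims.
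\end{proof}

\paragraph{Proof of Corollary \ref{cor:gd}}
\begin{proof}
We use uniform convergence of empirical gradients, as \citet{mbm} do for smooth losses. Fix the paths, and choose $\vartheta<1/2$ with $aL(1-\vartheta)<1/2$. By (F3), the output of backpropagation on one example is bounded by $Ch^{-L(1-\vartheta)}$. It is also H\"older continuous in $\theta$ with a constant polynomial in $n$. Hoeffding's inequality on a net of polynomial size gives, with probability at least $1-1/n$,
\[
\sup_K|G_{h,n}-G_h|\le Cn^{aL(1-\vartheta)-1/2}\sqrt{\log n}.
\]
Together with Theorem \ref{thm:chain}, this proves the first claim. On this event $G=G_{h,n}(\theta)$ is bounded on $K$. By Theorem \ref{thm:smooth}, $\nabla R$ is H\"older continuous near $K$. After decreasing $c$,
\[
R(\theta-\tau G)\le R(\theta)-\tau|G|\big(|G|-Cn^{-c}-C\tau^c\big).
\]
Enlarging the constant in $\varepsilon$ gives the second claim.
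\end{proof}

\end{document}
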